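\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\begin{frontmatter}

\title{A short proof of asymptotic consistency for bilevel decision-making with contextual information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof that the bilevel estimator of Mu\~noz, Pineda and Morales for the strategic producer problem is asymptotically consistent. Under their hypotheses, the true parameter is optimal for every sample size and the optimal sets are nested, so that neither a law of large numbers nor their moment conditions are needed. The reason is that their independence assumption forces the noise to vanish. We therefore give a second short proof, based on an idea of Wald, that allows for nonzero noise and uses only the scalar strong law. Either proof yields their result in full. Two small examples show why independence must be understood jointly and why convergence to a single parameter requires that parameter to be identified.
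\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Forecasts that feed an optimization problem are increasingly trained on the cost of the decisions they induce. A basic requirement for such a procedure is \emph{consistency}: if the forecasting model is well specified, then enough data should lead to the true model and to the best decisions.

Mu\~noz, Pineda and Morales \cite{Munoz2022} formulate this training task as a bilevel program. Their theoretical result, \cite[Proposition~1]{Munoz2022}, is its consistency for a capacity-constrained producer who faces an uncertain inverse demand function. Their proof appeals to the general theory of sample average approximation. Here we argue directly, by comparing each candidate parameter with the true one on each observation.

The paper makes three contributions:
\begin{itemize}
\item[-] For the model of \cite{Munoz2022}, recalled in Section~\ref{sec:framework}, we compute the optimal set for every sample size in Section~\ref{sec:original}. Consistency follows at once.
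\item[-] For a wider model with nonzero noise, we prove consistency in Section~\ref{sec:noisy}, without uniform convergence and with one moment condition fewer.
\item[-] For the uniqueness of the limit, we give a rank condition in Section~\ref{sec:identification}. The examples in Section~\ref{sec:examples} show that two looser readings of the original statement are false.
\end{itemize}

Section~\ref{sec:conclusions} contains some closing remarks.

\section{Mathematical framework and related work}
\label{sec:framework}

A producer observes a context $x\in\R^p$, offers a quantity $q\in[\underline q,\overline q]\subset[0,\infty)$, and incurs the cost $\beta'q^2-\alpha'q$, where $\alpha'$ and $\beta'>0$ are random. Let $(\alpha'_i,\beta'_i,x_i)$, $i\ge1$, be independent copies of $(\alpha',\beta',x)$, and let $\W\subset\R^p$ be a compact set containing a vector $a$. The estimator of \cite{Munoz2022} solves
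\begin{subequations}\label{eq:bilevel}
\begin{align}
\min_{w\in\W;\,\hat q_i} &\enskip \frac1N\sum_{i=1}^N\left(\beta'_i\hat q_i^2-\alpha'_i\hat q_i\right) \label{eq:upper}\\
\text{s.t.} &\enskip \hat q_i\in\arg\min_{\underline q\le q\le\overline q}\ q^2-w^Tx_i\,q,\quad i=1,\dots,N. \label{eq:lower}
\end{align}
\end{subequations}
The lower level has the unique solution $\hat q_i=q_w(x_i)$, where
\[
q_w(x)=\max\left(\underline q,\min\left(w^Tx/2,\overline q\right)\right)
\]
is continuous in $(w,x)$. Hence the set $\W_N$ of optimal vectors $w$ in \eqref{eq:bilevel} is nonempty and compact. We write $\X$ for the support of the law of $x$ and put
\[
\W^*=\{w\in\W:\ q_w=q_a\text{ on }\X\}.
\]
By continuity, $q_w=q_a$ on $\X$ if and only if $q_w(x)=q_a(x)$ almost surely.

The hypotheses of \cite[Proposition~1]{Munoz2022} are that $\E[\alpha']$, $\E[\beta']$ and $\E[\alpha'x]$ are finite and that
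\begin{equation}\label{eq:model}
\frac{\alpha'}{\beta'}=a^Tx+\xi,\qquad \E[\xi]=0,\qquad \xi\text{ independent of }(x,\alpha',\beta').
\end{equation}
The conclusion is that, almost surely, the optimum of \eqref{eq:bilevel} is attained at $a$ in the limit $N\to\infty$. The proof makes this precise in two parts. First, $a$ minimizes the expected cost. Second, the sample optimizers converge to $a$, under a proviso introduced in the proof to make that minimizer unique. As shown below, this uniqueness is exactly the condition $\W^*=\{a\}$, and it cannot be omitted. Independence in \eqref{eq:model} is from the whole triple; the statement is false if $\xi$ is only independent of each variable separately (Section~\ref{sec:separate}).

The argument in \cite{Munoz2022} relaxes the expected-cost problem to arbitrary decision rules, exchanges minimization and integration, and builds an integrable envelope involving $\alpha'^2/(4\beta')$. It then invokes a uniform law of large numbers and a convergence theorem for optimal sets \cite[Theorems~7.48 and~5.3]{Shapiro}. We know of no other proof of this proposition. Consistency results for related estimators use similar tools. The authors of \cite{Garcia} extend sample average approximation results to ergodic data in order to treat linear lower levels, the work in \cite{Qi} relies on bracketing numbers, and \cite{Elmachtoub} takes uniform convergence as an assumption.

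A different line of work starts with Wald \cite{Wald}, who applies the scalar strong law to the extremum of the criterion over a small ball. Redner \cite{Redner} extends this to models that are not identifiable, and Artstein and Wets \cite{Artstein} give a related epigraphical law for stochastic programs. The limiting step in Section~\ref{sec:noisy} is Wald's device, written out in full, and we claim no novelty for it. The formula for $q_w$ and the conditional moment identity \eqref{eq:moment} below already appear in \cite{Munoz2022}.

Our proofs differ from that of \cite{Munoz2022} as follows:
\begin{itemize}
\item[-] Neither uses the relaxation, the exchange of minimum and integral, the finiteness of $\E[\alpha'x]$, or the two theorems from \cite{Shapiro}.
\item[-] The first does not integrate the cost or take a limit of averages at all.
\end{itemize}

\section{Asymptotic consistency}
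\label{sec:consistency}

Both proofs use the fact that $q_a(x)$ is the unique solution of the lower level for the parameter $a$. In other words,
\begin{equation}\label{eq:gap}
\begin{gathered}
G_w(x):=\left(q_w(x)^2-a^Tx\,q_w(x)\right)-\left(q_a(x)^2-a^Tx\,q_a(x)\right)\ge0,\\
\text{with equality if and only if }q_w(x)=q_a(x).
\end{gathered}
\end{equation}
A \emph{rational ball} is an open ball in $\R^p$ with rational center and radius. There are countably many of them.

\subsection{The original model}
\label{sec:original}

\begin{prop}\label{prop:original}
Assume \eqref{eq:model}. Almost surely, $a\in\W^*\subseteq\W_N$ for every $N$, and every cluster point of every sequence $w_N\in\W_N$ lies in $\W^*$. In particular, all such sequences converge to $a$ if and only if $\W^*=\{a\}$.
\end{prop}

\begin{proof}
The noise $\xi=\alpha'/\beta'-a^Tx$ is a function of a triple of which it is independent. It is therefore independent of itself, hence almost surely constant, and the constant is its mean, $0$. Thus $\alpha'_i=\beta'_i\,a^Tx_i$ for all $i$, and the objective \eqref{eq:upper} at $w$ exceeds its value at $a$ by $\frac1N\sum_{i=1}^N\beta'_iG_w(x_i)$. By \eqref{eq:gap},
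\begin{equation}\label{eq:exact}
\W_N=\{w\in\W:\ q_w(x_i)=q_a(x_i)\text{ for }i=1,\dots,N\}.
\end{equation}
These closed sets decrease with $N$, so a cluster point of $w_N$ lies in their intersection. Almost surely the $x_i$ form a dense subset of $\X$, because each rational ball that meets $\X$ has positive probability and is eventually hit. By continuity, the intersection is $\W^*$. The last claim follows from the compactness of $\W$.
\end{proof}

This proves \cite[Proposition~1]{Munoz2022}, without its three moment conditions.

\subsection{A model with nonzero noise}
\label{sec:noisy}

Assumption \eqref{eq:model} was presumably not meant to exclude noise. The natural repair is to ask only that $\xi$ be independent of $(x,\beta')$. If $\alpha'$ and $\beta'$ are integrable, this gives $\E[\beta'\xi\,|\,x]=0$ and hence
\begin{equation}\label{eq:moment}
\E[\alpha'\,|\,x]=a^Tx\;\E[\beta'\,|\,x].
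\end{equation}
The next proof needs only this identity. It covers the original model as well as the repaired one, and does not use Proposition~\ref{prop:original}.

\begin{prop}\label{prop:noisy}
Let $\alpha'$ and $\beta'$ be integrable and satisfy \eqref{eq:moment}. Then $\W^*$ is the set of minimizers of $\E[\beta'q_w(x)^2-\alpha'q_w(x)]$ over $\W$. Almost surely, every cluster point of every sequence $w_N\in\W_N$ lies in $\W^*$. In particular, $w_N\to a$ if $\W^*=\{a\}$.
\end{prop}

\begin{proof}
For $w\in\R^p$, the excess cost
\[
\Delta_w=\beta'\left(q_w(x)^2-q_a(x)^2\right)-\alpha'\left(q_w(x)-q_a(x)\right)
\]
is continuous in $w$ and satisfies the integrable bound $|\Delta_w|\le\overline q^2\beta'+\overline q\,|\alpha'|$. Conditioning on $x$ gives $\E[\Delta_w]=\E\big[\E[\beta'|x]\,G_w(x)\big]$. By \eqref{eq:gap}, this is zero on $\W^*$ and positive on $\W\setminus\W^*$, which is the first claim.

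For a rational ball $B$, put $\Delta_B=\inf_{v\in B}\Delta_v$. This variable obeys the same bound, and it is measurable because the infimum may be taken over rational $v$. Let a subscript $i$ denote evaluation at the $i$th observation. By the strong law of large numbers, almost surely $\frac1N\sum_{i=1}^N\Delta_{B,i}\to\E[\Delta_B]$ for all rational balls $B$.

Fix such a sample path and a cluster point $w\in\W$ of $w_N$. If $w\in B$, then $w_N\in B$ for infinitely many $N$, and for these $N$
\[
\frac1N\sum_{i=1}^N\Delta_{B,i}\le\frac1N\sum_{i=1}^N\Delta_{w_N,i}\le0,
\]
since $w_N$ is optimal and $a$ is feasible. Hence $\E[\Delta_B]\le0$. Letting $B$ shrink to $w$, dominated convergence gives $\E[\Delta_w]\le0$, so $w\in\W^*$. The last claim follows from the compactness of $\W$.
\end{proof}

\subsection{Uniqueness of the limit}
\label{sec:identification}

In both propositions, compactness and continuity show that the \emph{decisions} always converge: almost surely, $q_{w_N}(x)\to q_a(x)$ for every $x\in\X$. For the parameter itself, consider the contexts at which the optimal quantity is strictly between the capacity limits,
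\[
\X^\circ=\{x\in\X:\ \underline q<a^Tx/2<\overline q\}.
\]

\begin{prop}\label{prop:rank}
If $\X^\circ$ spans $\R^p$, then $\W^*=\{a\}$. If \eqref{eq:model} also holds, then almost surely $\W_N=\{a\}$ for all large $N$.
\end{prop}

\begin{proof}
For $x\in\X^\circ$, the equality $q_w(x)=q_a(x)$ forces $(w-a)^Tx=0$. This gives the first claim. Since $\X^\circ$ is relatively open in $\X$, the sample points that fall in it are almost surely dense in it. They therefore span $\R^p$, and so do finitely many of them. Now apply \eqref{eq:exact}.
\end{proof}

The proviso in \cite{Munoz2022} is that $\X^\circ$ have positive measure. If this refers to Lebesgue measure, then $\X^\circ$ spans $\R^p$ and Proposition~\ref{prop:rank} applies. If it refers to the law of $x$, the same is true when $p=1$ or when $x$ has a density, but not in general, as the first example below shows.

\section{Illustrative examples}
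\label{sec:examples}

The following examples delimit the statement and play no part in its proof.

\subsection{Impact of the capacity limits}

Let $x=(1,t)^T$ with $t$ uniform on $\{0,1\}$. Take $a=(1,2)^T$, $\beta'=1$, $\alpha'=a^Tx$, $[\underline q,\overline q]=[0,1]$ and $\W=[0,3]^2$. All the hypotheses of \cite{Munoz2022} hold, $\E[xx^T]$ is nonsingular, and $\X^\circ$ has probability $1/2$. However, $q_a$ equals $1/2$ at $t=0$ and $1$ at $t=1$, so $\W^*=\{1\}\times[1,3]$. By Proposition~\ref{prop:original}, this whole segment is optimal for every $N$.

\subsection{Impact of the independence assumption}
\label{sec:separate}

Take $p=1$, $a=1$ and $[\underline q,\overline q]=\W=[0,2]$, with the four equally likely outcomes of Table~\ref{tab:example}.

\begin{table}[ht]
\centering
\setlength{\tabcolsep}{12pt}
\begin{tabular}{rrrr}
\hline
$x$ & $\xi$ & $\beta'$ & $\alpha'$\\
\hline
$2$ & $1$ & $1$ & $3$\\
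$2$ & $-1$ & $3$ & $3$\\
$-2$ & $1$ & $3$ & $-3$\\
$-2$ & $-1$ & $1$ & $-3$\\
\hline
\end{tabular}
\caption{A noise that is independent of each variable separately.}
\label{tab:example}
\end{table}

Here $\alpha'/\beta'=x+\xi$, and the zero-mean variable $\xi$ is independent of $x$, of $\alpha'$ and of $\beta'$, taken one at a time. Moreover, $q_w(2)=w$ and $q_w(-2)=0$ for $w\in\W$, so $\W^*=\{1\}$. Once the context $x=2$ has been observed, the objective \eqref{eq:upper} is a positive multiple of $b_Nw^2-3w$, where $b_N\in[1,3]$ is the mean of the $\beta'_i$ with $x_i=2$ and $i\le N$. Since $b_N\to2$ almost surely, the optimizer $w_N=3/(2b_N)$ converges to $3/4\ne a$.

\section{Conclusions}
\label{sec:conclusions}

We have derived the consistency result of \cite{Munoz2022} from the uniqueness of the lower-level solution. Under the original hypotheses, the optimal parameters are those that reproduce the true decisions on the sample, and consistency reduces to intersecting a decreasing sequence of compact sets. With nonzero noise, the scalar strong law suffices, provided that $\alpha'$ and $\beta'$ are integrable.

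Independence of the observations enters Proposition~\ref{prop:noisy} only through the strong law, so the same proof applies to stationary ergodic data, with Birkhoff's ergodic theorem in its place. The argument gives no rate of convergence in the noisy case.

\begin{thebibliography}{8}

\bibitem{Munoz2022}
M.~A. Mu\~noz, S.~Pineda, J.~M. Morales, A bilevel framework for decision-making under uncertainty with contextual information, Omega 108 (2022) 102575. arXiv:2008.01500.

\bibitem{Shapiro}
A.~Shapiro, D.~Dentcheva, A.~Ruszczy\'nski, Lectures on Stochastic Programming: Modeling and Theory, SIAM, 2021. Theorem numbers as cited in \cite{Munoz2022}.

\bibitem{Garcia}
J.~Dias Garcia, A.~Street, T.~Homem-de-Mello, F.~D. Mu\~noz, Application-driven learning: A closed-loop prediction and optimization approach applied to dynamic reserves and demand forecasting, arXiv:2102.13273.

\bibitem{Qi}
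M.~Qi, P.~Grigas, Z.-J.~M. Shen, Integrated conditional estimation-optimization, arXiv:2110.12351.

\bibitem{Elmachtoub}
A.~N. Elmachtoub, H.~Lam, H.~Zhang, Y.~Zhao, Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective, arXiv:2304.06833.

\bibitem{Wald}
A.~Wald, Note on the consistency of the maximum likelihood estimate, Annals of Mathematical Statistics 20 (1949) 595--601.

\bibitem{Redner}
R.~Redner, Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions, Annals of Statistics 9 (1981) 225--228.

\bibitem{Artstein}
Z.~Artstein, R.~J-B Wets, Consistency of minimizers and the SLLN for stochastic programs, Journal of Convex Analysis 2 (1995) 1--17.

\end{thebibliography}

\end{document}
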